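# Parabolic Directional Derivatives in Bilevel Optimization Using a KKT Error Bound: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers bilevel programs whose lower-level problem is convex, has $C^3$ data, and satisfies the Mangasarian–Fromovitz, constant rank and strong second-order sufficient conditions. The Karush–Kuhn–Tucker (KKT) multipliers need not be unique. In this setting, Khatana and Panda showed that the lower-level solution function is parabolically second-order directionally differentiable and second-order gph-regular, and they derived second-order optimality conditions. We give a short, self-contained proof based on one estimate: the distance from an approximate KKT point to the solution is at most a constant times its residual. The same estimate gives their quadratic program for the second derivative, after a necessary correction to the choice of multiplier. It also gives their necessary condition and, for problems without upper-level constraints, their sufficient condition, which we show is equivalent to quadratic growth.

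**Keywords:** Bilevel programming, Parabolic directional derivatives, Error bounds, Second-order optimality conditions

**MSC Classification:** 90C31, 90C33, 90C46

## 1 Introduction

In a bilevel program, some of the variables are required to solve a second optimization problem. We study the optimistic problem

$$(BOP):\quad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad x\in\Psi(y),$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\Psi(y)$ is the solution set of the lower-level problem

$$(LP_y):\quad \min_x\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le 0,\quad i=1,\dots,q.$$

When $\Psi(y)$ is a single point $x(y)$, optimality conditions for BOP can be obtained from expansions of $x(\cdot)$. Dempe [1] did this at first order. Kojima [2] established local uniqueness and continuity of the solution without assuming unique multipliers. Adding a constant rank condition, Ralph and Dempe [3] and Liu [4] showed that $x(\cdot)$ is piecewise smooth and locally Lipschitz.

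At second order, the relevant notion is the parabolic derivative of Ben-Tal and Zowe [5]. Building on [4], Liu et al. [6, Proposition 2.12] proved that every piecewise $C^2$ map has parabolic derivatives and satisfies a uniform expansion, called second-order gph-regularity. Combined with [3], this is the shortest earlier proof of these properties for $x(\cdot)$ that we know. It treats the two properties separately, and for the second it follows chains of intersecting pieces along a family of parabolas. It does not say which piece supplies the derivative.

Khatana and Panda [7] prove the two properties by similar chain arguments. They then compute the derivative by a quadratic program, extending their work on linear paths [8], and deduce optimality conditions for BOP. Their computation uses expansions of multiplier sequences, Shapiro's second-order formula for the value function [9], and a minimax theorem.

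The contribution of this paper is a single argument that replaces these steps. We bound the distance from $x(y)$ to a smooth piece by that piece's violation of the KKT inequalities. If the inequalities hold at a sequence of points tending to the origin of a parabola, Taylor's formula shows that they hold up to $o(t^2)$ along the whole parabola. One piece therefore gives the entire expansion, and changes of piece never have to be followed. The results correspond to those of [7] as follows, under the same assumptions $\mathcal H1$–$\mathcal H5$.

- Theorem 3.1, the main theorem, contains Theorems 3.2 and 3.3 of [7].
- Theorem 4.1 is Theorem 4.1 of [7], with a correction. The quadratic program can be infeasible for some multipliers allowed there (Example 4.1), and we determine exactly which multipliers work.
- Theorems 5.1 and 5.2 contain the theorems with the same numbers in [7]. As there, the second concerns problems without upper-level constraints. We remove its outer regularity hypothesis and add the converse.

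Several ingredients are known. Lemma 2.1 is the first-order result of [3, 4], reproved here for completeness. Perturbing the right-hand sides of the constraints is a device used in [3, 7]. Deriving a residual error bound from stability is standard; see Hager and Gowda [10]. The closest precedent for our use of it is [6, Proposition 2.15], which transfers expansions to a Lipschitz inverse map. Applied to a KKT system, that argument needs unique multipliers, whereas we need stability of $x$ alone. Lexicographic sign rules and nested quadratic programs appear, under linear independence of the active gradients, in Stechlinski et al. [11]. Section 5 follows the piecewise viewpoint of Luo et al. [12] and the usual parabolic arguments [6, 13].

Section 2 fixes the assumptions and proves the first-order lemma. Section 3 proves the main theorem, Section 4 computes the derivatives, and Section 5 treats BOP.

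## 2 Preliminaries

### 2.1 Basic notations and assumptions

Fix $z^*=(x^*,y^*)$ with $x^*\in\Psi(y^*)$.

- Gradients are row vectors. Gradients and Hessians written without an argument are evaluated at the reference point.
- Minima of vectors, positive parts $c^+$, and expressions $d^T\nabla^2\chi\,d$ are taken componentwise.
- $L(x,y,\mu):=f(x,y)+\mu^Tg(x,y)$, $\ I_g:=\{i:g_i(z^*)=0\}$, and $J(\mu):=\{i:\mu_i>0\}$.
- $M$ is the set of KKT multipliers of $LP_{y^*}$ at $x^*$. Its vertex set $EM$ consists of those $\mu\in M$ for which $(\nabla_xg_i)_{i\in J(\mu)}$ is linearly independent.

The following assumptions are in force throughout.

**($\mathcal H1$)** $f$ and $g$ are $C^3$ near $z^*$.

**($\mathcal H2$)** Some $\xi\in\mathbb R^n$ satisfies $\nabla_xg_i\,\xi<0$ for all $i\in I_g$.

**($\mathcal H3$)** For every $\mu\in M$, the matrix $\nabla^2_{xx}L(z^*,\mu)$ is positive definite on $\{u:\nabla_xg_i\,u=0,\ i\in J(\mu)\}$.

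**($\mathcal H4$)** For every $I\subseteq I_g$, the family $(\nabla_xg_i(x,y))_{i\in I}$ has constant rank near $z^*$.

**($\mathcal H5$)** For every $y$ near $y^*$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex.

### 2.2 Prerequisites

For a map $\chi$ defined near $y^*$ and $d,w\in\mathbb R^m$, put

$$\chi'(d):=\lim_{t\downarrow0}\frac{\chi(y^*+td)-\chi(y^*)}{t},\qquad \chi''(d,w):=\lim_{t\downarrow0}\frac{\chi(y^*+td+t^2w)-\chi(y^*)-t\chi'(d)}{t^2}.$$

If these limits exist for all $d,w$, then $\chi$ is *second-order directionally differentiable* at $y^*$. It is *second-order gph-regular* [6] if, in addition, it is locally Lipschitz and

$$\chi(y^*+t_kd+t_k^2w_k)=\chi(y^*)+t_k\chi'(d)+t_k^2\chi''(d,w_k)+o(t_k^2) \tag{1}$$

for every $d$, whenever $t_k\downarrow0$ and $t_kw_k\to0$. By Taylor's formula, every $C^2$ map satisfies (1), with

$$\chi'(d)=\nabla\chi\,d,\qquad \chi''(d,w)=\nabla\chi\,w+\tfrac12d^T\nabla^2\chi\,d. \tag{2}$$

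We enlarge the parameter to $p=(y,a,b)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^q$, set $p^*=(y^*,0,0)$, and consider

$$LP(p):\quad\min_x\ f(x,y)-a^Tx\quad\text{s.t.}\quad g(x,y)\le b.$$

Call $I\subseteq I_g$ a *basis* if $(\nabla_xg_i)_{i\in I}$ is linearly independent and $J(\mu)\subseteq I$ for some $\mu\in M$. This $\mu$ is unique and lies in $EM$. For a basis $I$, consider the equations

$$\nabla_xL(x,y,\mu)^T=a,\qquad g_i(x,y)=b_i\ \ (i\in I),\qquad \mu_i=0\ \ (i\notin I). \tag{3}$$

Their Jacobian in $(x,\mu)$ is nonsingular at the reference point. Indeed, a kernel vector $(u,\nu)$ satisfies $\nabla_xg_i\,u=0$ for $i\in I$ and hence $u^T\nabla_{xx}^2L\,u=0$. So $u=0$ by $\mathcal H3$, and $\nu=0$ by independence. The implicit function theorem gives a locally unique $C^2$ solution $(x_I(p),\mu_I(p))$ of (3).

**Lemma 2.1** (cf. [3, 4]) *There is a closed ball $W$ centered at $p^*$ with the following properties.*

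1. *For each $p\in W$, the problem $LP(p)$ has a unique solution $X(p)$, and $(x_I(p),\mu_I(p))$ is a KKT pair of $LP(p)$ for some basis $I$.*
2. *$X$ is Lipschitz on $W$.*

*Proof* **(1).** It suffices to prove the assertion along a subsequence of any given sequence $p^k\to p^*$. By $\mathcal H3$ and convexity, $x^*$ is the only solution of $LP(p^*)$. Let $U$ be a small closed ball centered at $x^*$. For each small $\tau>0$, the point $x^*+\tau\xi$ is strictly feasible for $LP(p^*)$, and so for $LP(p^k)$ when $k$ is large. Hence $LP(p^k)$ has a minimizer $x^k$ relative to $U$. Every cluster point $\bar x$ is feasible for $LP(p^*)$ and satisfies $f(\bar x,y^*)\le f(x^*+\tau\xi,y^*)$. Letting $\tau\downarrow0$ shows that $x^k\to x^*$. Thus $x^k$ is eventually interior to $U$, and it solves $LP(p^k)$ by convexity.

By Slater's condition and Carathéodory's theorem, $x^k$ has a multiplier $\mu^k$ for which $(\nabla_xg_i(x^k,y^k))_{i\in J(\mu^k)}$ is independent. Pass to a subsequence on which $J(\mu^k)$ is a fixed set $I$. Then $I\subseteq I_g$, and by $\mathcal H4$ these gradients remain independent at $z^*$. The stationarity equation therefore forces $\mu^k$ to converge to an element of $M$. So $I$ is a basis, and $(x^k,\mu^k)=(x_I(p^k),\mu_I(p^k))$ for large $k$.

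All solutions of a convex program have the same multipliers. Local uniqueness in (3) therefore makes $x^k$ an isolated solution. Since the solution set is convex, $x^k$ is the only one.

**(2).** Let $W_I$ be the set of $p\in W$ at which $(x_I(p),\mu_I(p))$ is a KKT pair. These finitely many closed sets cover $W$, and $X=x_I$ on $W_I$. Let $\kappa$ be a common Lipschitz constant of the maps $x_I$ on $W$. Each $p\in W$ has a neighborhood meeting only those $W_I$ that contain $p$. Hence $\|X(p')-X(p)\|\le\kappa\|p'-p\|$ for all $p'\in W$ near $p$. On any segment $[p_0,p_1]\subseteq W$, the last point $p$ with $\|X(p)-X(p_0)\|\le\kappa\|p-p_0\|$ must then be $p_1$. □

We write $x(y)$, $x_I(y)$ and $\mu_I(y)$ for the values of $X$, $x_I$ and $\mu_I$ at $(y,0,0)$. In particular, $\Psi(y)=\{x(y)\}$ near $y^*$.

## 3 Existence of second-order directional derivatives

Define the KKT residual

$$R(x,y,\mu):=\|\nabla_xL(x,y,\mu)\|+\|\min\{\mu,-g(x,y)\}\|.$$

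**Lemma 3.1** *There are $C,\delta>0$ such that*

$$\|x-x(y)\|\le C\,R(x,y,\mu) \tag{4}$$

*whenever $\|(x,y)-z^*\|\le\delta$ and $R(x,y,\mu)\le\delta$.*

*Proof* Put $\rho:=\min\{\mu,-g(x,y)\}$ and $a:=\nabla_xL(x,y,\mu-\rho)^T$. The vectors $\mu-\rho\ge0$ and $g(x,y)+\rho\le0$ are complementary. Thus $(x,\mu-\rho)$ is a KKT pair of $LP(y,a,-\rho)$. Since $\nabla_xg$ is bounded near $z^*$, the sum $\|a\|+\|\rho\|$ is at most a constant times $R(x,y,\mu)$. For small $\delta$ we therefore have $x=X(y,a,-\rho)$. As $x(y)=X(y,0,0)$, Lemma 2.1(2) gives (4). □

For a basis $I$, collect the KKT inequalities omitted from (3) in the $C^2$ map $c_I=(c_1,\dots,c_q)$, where

$$c_i(y):=\begin{cases}-(\mu_I(y))_i,& i\in I,\\ g_i(x_I(y),y),& i\notin I.\end{cases}$$

Then $c_I(y^*)\le0$ and $R(x_I(y),y,\mu_I(y))=\|c_I(y)^+\|$. Hence, for all $y$ near $y^*$,

$$\|x(y)-x_I(y)\|\le C\,\|c_I(y)^+\|. \tag{5}$$

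Let $N_I:=\{i:c_i(y^*)=0\}=I_g\setminus J(\mu_I(y^*))$. Taking $y=y^*+td$ in (5) gives

$$c_i'(d)\le0\ \text{ for all } i\in N_I\quad\Longrightarrow\quad x'(d)=x_I'(d), \tag{6}$$

because the right side of (5) is then $o(t)$.

**Definition 3.1** A basis $I$ is *admissible* for $(d,w)$ if, for every $i$, the first nonzero entry of $\big(c_i(y^*),\,c_i'(d),\,c_i''(d,w)\big)$, if there is one, is negative.

**Theorem 3.1** *Under $\mathcal H1$–$\mathcal H5$, the function $x(\cdot)$ is second-order directionally differentiable and second-order gph-regular at $y^*$. Every pair $(d,w)$ has an admissible basis, and each such basis $I$ satisfies*

$$x'(d)=x_I'(d),\qquad x''(d,w)=x_I''(d,w).$$

*Proof* By Lemma 2.1(1), one of the finitely many bases satisfies $c_I(y^*+td+t^2w)\le0$ along a sequence $t\downarrow0$. By (1) applied to $c_I$, this basis is admissible for $(d,w)$.

Now let $y^k=y^*+t_kd+t_k^2w_k$ with $t_k\downarrow0$ and $t_kw_k\to0$, and suppose that $I$ is admissible for every $(d,w_k)$. By (2), $t_kc_i''(d,w_k)\to0$. So if $c_i(y^*)$ and $c_i'(d)$ are not both zero, (1) gives $c_i(y^k)<0$ for large $k$. If both are zero, then $c_i''(d,w_k)\le0$, and (1) gives $c_i(y^k)^+=o(t_k^2)$. By (5),

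$$x(y^k)=x_I(y^k)+o(t_k^2). \tag{7}$$

Taking $w_k=w$ and using (6), we see that both derivatives exist and have the stated values. For general $w_k$, split the sequence into finitely many subsequences, each with a fixed admissible basis. On each of them, (7) transfers (1) from $x_I$ to $x(\cdot)$. □

## 4 Second-order properties of the optimal solution function

Lemma 3.1 shows that any curve solving the KKT system up to $o(t^2)$ has the correct $x$-coefficients. We use this to compute the derivatives.

Fix $(d,w)$. For $\mu\in M$, write $A=\nabla_xg$, $H=\nabla_{xx}^2L$ and $B=\nabla_y(\nabla_xL^T)$. Put

$$r(u):=Au+\nabla_yg\,d,\qquad \sigma(u):=\nabla_yg\,w+\tfrac12(u,d)^T\nabla^2g\,(u,d),\qquad s(u,v):=Av+\sigma(u),$$

and $h(u,\nu):=\frac12(u,d,\nu)^T\nabla^2(\nabla_xL^T)(u,d,\nu)$, where the last Hessian is taken in $(x,y,\mu)$. Along the curve

$$\big(x^*+tu+t^2v,\ \ y^*+td+t^2w,\ \ \mu+t\nu+t^2\eta\big),$$

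Taylor's formula gives

$$\begin{aligned}\nabla_xL^T&=t\,(Hu+Bd+A^T\nu)+t^2\big(Hv+Bw+A^T\eta+h(u,\nu)\big)+o(t^2),\\ g&=g(z^*)+t\,r(u)+t^2s(u,v)+o(t^2).\end{aligned} \tag{8}$$

In the notation of [7], $(d,w,u,v,\nu,\eta)$ is $(d_y,d_y^1,d_x,d_x^1,d_\mu,d_\mu^1)$.

Let $\bar u=x'(d)$, $\bar v=x''(d,w)$, $\bar r=r(\bar u)$ and $\bar s=s(\bar u,\bar v)$. Define

$$I_g(d):=\{i\in I_g:\bar r_i=0\},\qquad K:=\{i\in I_g(d):\bar s_i=0\},$$

$$S^1:=\operatorname*{argmax}_{\mu\in M}\ \mu^T\nabla_yg\,d,\qquad S^2:=\operatorname*{argmax}_{\mu\in S^1}\ \mu^T\sigma(\bar u).$$

The first-order program of [3] is

$$QP^1(\mu):\quad\min_u\ \tfrac12u^THu+u^TBd\quad\text{s.t.}\quad\begin{cases}r_i(u)=0,&i\in J(\mu),\\ r_i(u)\le0,&i\in I_g\setminus J(\mu).\end{cases}$$

Let $D(\mu)$ be the set of its multipliers. We always extend multipliers by zero to vectors in $\mathbb R^q$. For $\nu\in D(\mu)$, put $J(\mu;\nu):=J(\mu)\cup J(\nu)$. Let $EM_\mu$ consist of those $\nu\in D(\mu)$ for which $(\nabla_xg_i)_{i\in J(\mu;\nu)}$ is independent. The second-order program of [7] is

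$$QP^2(\mu,\nu):\quad\min_v\ \tfrac12v^THv+v^T\big(Bw+h(\bar u,\nu)\big)\quad\text{s.t.}\quad\begin{cases}s_i(\bar u,v)=0,&i\in J(\mu;\nu),\\ s_i(\bar u,v)\le0,&i\in I_g(d)\setminus J(\mu;\nu).\end{cases}$$

By $\mathcal H3$, both objectives are strongly convex on their feasible sets. So each program, when feasible, has a unique solution and at least one multiplier.

**Theorem 4.1** *Under $\mathcal H1$–$\mathcal H5$, the following statements hold.*

1. *We have $\bar r_i\le0$ on $I_g$ and $\bar s_i\le0$ on $I_g(d)$. Moreover, $S^2\cap EM\ne\emptyset$ and*
$$S^1=\{\mu\in M:J(\mu)\subseteq I_g(d)\},\qquad S^2=\{\mu\in M:J(\mu)\subseteq K\}.$$
2. *$QP^1(\mu)$ is feasible exactly when $\mu\in S^1$, and its solution is then $x'(d)$. If $\nu\in D(\mu)$ and $QP^2(\mu,\nu)$ is feasible, then its solution is $x''(d,w)$, and $\mu\in S^2$.*
3. *For every $\mu\in S^2$, the linear program $\max\{\nu^T\sigma(\bar u):\nu\in D(\mu)\}$ is solvable. Its solutions are exactly the $\nu\in D(\mu)$ for which $QP^2(\mu,\nu)$ is feasible. If also $\mu\in EM$, one of them lies in $EM_\mu$.*

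*Proof* **(1).** Let $I$ be admissible for $(d,w)$, and put $\mu^0=\mu_I(y^*)\in EM$. By Theorem 3.1, $\bar r$ and $\bar s$ are the coefficients of $t$ and $t^2$ in $g(x_I(y),y)$ along the parabola. This gives the sign conditions and $J(\mu^0)\subseteq I\subseteq K$.

On $M$, the vector $\mu^TA=-\nabla_xf$ is constant. So $S^1$ is the set of maximizers of $\mu^T\bar r$, which is nonpositive on $M$ and vanishes at $\mu^0$. Likewise, $S^2$ is the set of maximizers of $\mu^T\bar s$ on $S^1$, where it is nonpositive and vanishes at $\mu^0$. Both formulas follow, and $\mu^0\in S^2$.

**(2).** Let $(u,\nu)$ be a KKT pair of $QP^1(\mu)$, and take $v=0$, $\eta=0$ in (8). Then $\nabla_xL=o(t)$. For each $i$, one of $\mu_i+t\nu_i$ and $-g_i(z^*)-tr_i(u)$ is identically zero, and the other is nonnegative for small $t>0$. Thus $R=o(t)$ along the curve, and (4) gives $u=\bar u$. By part 1, $\bar u$ is feasible exactly when $\mu\in S^1$.

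Next let $(v,\eta)$ be a KKT pair of $QP^2(\mu,\nu)$. Now (8), with $u=\bar u$, gives $\nabla_xL=o(t^2)$. For small $t>0$, compare

$$\mu_i+t\nu_i+t^2\eta_i\qquad\text{and}\qquad -g_i(z^*)-t\bar r_i-t^2s_i(\bar u,v).$$

- For $i\in J(\mu;\nu)$, the first is positive and the second is zero.
- For $i\notin I_g(d)$, the first is zero and the second is positive.
- For all other $i$, they equal $t^2\eta_i\ge0$ and $-t^2s_i(\bar u,v)\ge0$, and one of them is zero.

Thus $R=o(t^2)$, and (4) gives $v=\bar v$. Together with the signs in part 1, this shows that

$$QP^2(\mu,\nu)\text{ is feasible}\iff J(\mu;\nu)\subseteq K. \tag{9}$$

In particular, feasibility implies $\mu\in S^2$.

**(3).** On $D(\mu)$, the vector $A^T\nu=-H\bar u-Bd$ is constant, so the linear program maximizes $\nu^T\bar s$. Here $\bar s_i=0$ on $J(\mu)$, $\nu_i=0$ outside $I_g(d)$, and $\nu_i\ge0\ge\bar s_i$ for the other indices. Hence $\nu^T\bar s\le0$, with equality exactly when $J(\mu;\nu)\subseteq K$. By (9), it remains to find one $\nu\in D(\mu)$ that vanishes outside $K$.

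Delete from $LP_y$ all constraints outside $K$. Since $J(\mu)\subseteq K$, the point $x^*$ still solves the problem at $y^*$, with multiplier $\mu$. Assumptions $\mathcal H1$–$\mathcal H5$ persist, because the multiplier set can only shrink. The basis $I\subseteq K$ remains admissible and has the same $x_I$, so the new solution function also has first derivative $\bar u$. By part 2 for the new problem, $\bar u$ solves $QP^1(\mu)$ with only the constraints in $K$ retained. Any multiplier of that program is the required $\nu$.

If $\mu\in EM$, the gradients indexed by $J(\mu)$ are independent. Carathéodory's theorem, applied modulo their span, then lets us choose this $\nu$ in $EM_\mu$. □

Theorem 4.1(2) of [7] allows any $\mu\in S^2\cap EM$ and $\nu\in EM_\mu$. The next example shows that $\nu$ must be restricted as in part 3.

**Example 4.1** Let $f=x^2/2$, $g_1=x+y$, $g_2=x+y+y^2$, $z^*=(0,0)$, $d=1$ and $w=0$. Assumptions $\mathcal H1$–$\mathcal H5$ hold, and $M=S^2=\{0\}$. For $y\ge0$ we have $x(y)=-y-y^2$, so $\bar u=\bar v=-1$. Also $EM_0=\{(1,0),(0,1)\}$ and $\sigma(\bar u)=(0,1)$.

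For $\nu=(1,0)$, the constraints of $QP^2$ are $v=0$ and $v+1\le0$, which are inconsistent. The linear program in part 3 selects $\nu=(0,1)$, and this gives $v=-1$.

## 5 Second-order optimality conditions for BOP

In this section, $F$ and $G$ are $C^2$ near $z^*$. Let $I$ be a basis and $\mu=\mu_I(y^*)$. By (3) and (8), the pairs $(u,\nu)=(x_I',\mu_I')(d)$ and $(v,\eta)=(x_I'',\mu_I'')(d,w)$ solve

$$\begin{gathered}Hu+Bd+A^T\nu=0,\qquad Hv+Bw+A^T\eta+h(u,\nu)=0,\\ r_i(u)=s_i(u,v)=0\ \ (i\in I),\qquad \nu_i=\eta_i=0\ \ (i\notin I).\end{gathered} \tag{10}$$

The solution is unique because the Jacobian of (3) is nonsingular. Moreover, $(c_i'(d),c_i''(d,w))$ equals $-(\nu_i,\eta_i)$ for $i\in I$, and $(r_i(u),s_i(u,v))$ for $i\notin I$.

The subproblems of [7] contain $u,\nu,v,\eta$ as variables constrained by (10). We state the same subproblems with these variables eliminated. Put $F_I(y):=F(x_I(y),y)$. Let $\Phi_I$ consist of $F_I$ and the functions $G_j(x_I(\cdot),\cdot)$ with $G_j(z^*)=0$. Problem $P(\mu,I)$ of [7] becomes

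$$\begin{aligned}P(I):\quad\min_{d,w,\alpha}\ \alpha\quad\text{s.t.}\quad&\phi'(d)\le0,\quad \phi'(d)+\phi''(d,w)\le\alpha&&(\phi\in\Phi_I),\\ &c_i'(d)\le0,\quad c_i'(d)+c_i''(d,w)\le0&&(i\in N_I),\\ &\|d\|\le1,\quad\|w\|\le1.\end{aligned}$$

**Theorem 5.1** (Second-order necessary optimality condition) *Suppose that $\mathcal H1$–$\mathcal H5$ hold and $F,G$ are $C^2$ near $z^*$. If $z^*$ is a local solution of BOP, then the optimal value of $P(I)$ is nonnegative for every basis $I$.*

*Proof* Suppose that $(d,w,\alpha)$ is feasible with $\alpha<0$, and put $y_t=y^*+td+t^2w$. The constraints make $I$ admissible for $(d,w)$, so $x(y_t)=x_I(y_t)+o(t^2)$ by (7). Each $\phi\in\Phi_I$ satisfies either $\phi'(d)<0$, or $\phi'(d)=0$ and $\phi''(d,w)<0$. Hence, for small $t>0$, we have $F(x(y_t),y_t)<F(z^*)$, and every active $G_j$ is negative at $(x(y_t),y_t)$. The inactive constraints hold by continuity. This contradicts local optimality. □

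Now suppose that there are no upper-level constraints, and put $\tilde F(y):=F(x(y),y)$. For a basis $I$ and a set $E\subseteq N_I$, consider

$$\begin{aligned}P'(I,E):\quad\min_{d,w}\ F_I'(d)+F_I''(d,w)\quad\text{s.t.}\quad&\|d\|=1,\quad F_I'(d)\le0,\\ &c_i'(d)\le0\ \ (i\in N_I),\quad c_i''(d,w)\le0\ \ (i\in E).\end{aligned}$$

This is problem $P'(\mu,\mathcal I)$ of [7] with $\mathcal I=(I_1,I_2,I_3)=(I,\,I\cup E,\,I\setminus E)$. Call a feasible point *exact* if $E$ equals

$$E_I(d):=\{i\in N_I:c_i'(d)=0\}.$$

This is the requirement $I_2=I_g(d)$, $I_3=J(\mu;\nu)$ made there. Let $\theta$ be the least optimal value among the problems $P'(I,E)$ that have an exact optimal solution, with $\theta=+\infty$ if there are none. This is the constant $v'$ of [7, Theorem 5.2]. Since minimizers need not be unique, we read the requirement on the optimal solution in [7] as holding for at least one optimal solution.

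We also use the first-order condition

$$\tilde F'(d)=\nabla_xF\,x'(d)+\nabla_yF\,d\ge0\quad\text{for all }d. \tag{11}$$

By (6), it implies

$$F_I'(d)\ge0\quad\text{whenever } c_i'(d)\le0\text{ for all }i\in N_I. \tag{12}$$

Under (11), therefore, $F_I'(d)=0$ at every feasible point of $P'(I,E)$.

Call $(I,d,w)$ *critical* if $\|d\|=1$, $F_I'(d)\le0$, and $I$ is admissible for $(d,w)$. Equivalently, $(d,w)$ is feasible for $P'(I,E_I(d))$. The next lemma shows that nothing is lost by discarding the subproblems with no exact optimal solution. This step is used without proof in [7].

**Lemma 5.1** *If (11) holds, then $\theta=\inf\{F_I''(d,w):(I,d,w)\text{ is critical}\}$.*

*Proof* Denote the infimum by $\theta_0$. Clearly $\theta\ge\theta_0$, so we may assume that critical triples exist. Take any critical $(I,\bar d,\bar w)$ and put $E=E_I(\bar d)$.

We first show that $P'(I,E)$ attains its minimum. If $c_i'(\omega)\le0$ for all $i\in E$, then (12) applies to $\bar d+\varepsilon\omega$ for small $\varepsilon>0$, and it gives $F_I'(\omega)\ge0$. By Farkas' lemma, the set

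$$\Lambda:=\Big\{\lambda\ge0:\nabla F_I+\sum_{i\in E}\lambda_i\nabla c_i=0\Big\}$$

is nonempty. The constraints not involving $w$ confine $d$ to a compact set. For each such $d$, linear programming duality shows that the infimum over $w$ equals

$$\sup_{\lambda\in\Lambda}\ \tfrac12d^T\Big(\nabla^2F_I+\sum_{i\in E}\lambda_i\nabla^2c_i\Big)d$$

and is attained when finite. This expression is lower semicontinuous in $d$ and finite at $\bar d$. So $P'(I,E)$ has an optimal solution $(d,w)$.

Replace $w$ by $w+\tau\bar d$. This leaves the objective unchanged and adds $\tau c_i'(\bar d)$ to $c_i''(d,w)$. The added term is zero on $E$ and negative on $N_I\setminus E$ for $\tau>0$. For large $\tau$ we thus obtain an optimal solution that forms a critical triple with $I$.

There are finitely many pairs $(I,E)$, so $\theta_0$ is attained at some critical $(I,d,w)$. The optimal value of $P'(I,E_I(d))$ is also the value of a critical triple, so it is at least $\theta_0$. Hence $(d,w)$ is an exact optimal solution, and $\theta\le\theta_0$. □

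**Theorem 5.2** (Second-order sufficient optimality condition) *Suppose that $\mathcal H1$–$\mathcal H5$ hold, $F$ is $C^2$ near $z^*$, and BOP has no upper-level constraints. Then the following are equivalent.*

1. *Condition (11) holds and $\theta>0$.*
2. *There are $\gamma,\varepsilon>0$ such that $F(x,y)\ge F(z^*)+\gamma\|y-y^*\|^2$ whenever $\|y-y^*\|\le\varepsilon$ and $x\in\Psi(y)$.*

*In this case, $z^*$ is a strict local solution of BOP.*

*Proof* Suppose that statement 1 holds and statement 2 fails. Then there are $y^k$ with $t_k:=\|y^k-y^*\|\downarrow0$ and

$$\tilde F(y^k)-\tilde F(y^*)<t_k^2/k.$$

Along a subsequence, $(y^k-y^*)/t_k$ converges to a unit vector $d$. Thus $y^k=y^*+t_kd+t_k^2w_k$ with $t_kw_k\to0$. Along a further subsequence, one basis $I$ is admissible for every $(d,w_k)$. By (7) and (1),

$$\tilde F(y^k)-\tilde F(y^*)=t_kF_I'(d)+t_k^2F_I''(d,w_k)+o(t_k^2). \tag{13}$$

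Dividing by $t_k$ and passing to the limit gives $F_I'(d)\le0$. So every $(I,d,w_k)$ is critical, and $F_I'(d)=0$ by (12). Dividing by $t_k^2$ now gives $\limsup_kF_I''(d,w_k)\le0$. But Lemma 5.1 gives $F_I''(d,w_k)\ge\theta>0$, a contradiction.

Conversely, statement 2 implies (11). For a critical triple $(I,d,w)$, formula (13) with $w_k=w$ then gives $F_I''(d,w)\ge\gamma$. Hence $\theta\ge\gamma>0$.

The last assertion holds because $\Psi(y^*)=\{x^*\}$. □

The outer second-order regularity of $\operatorname{gph}\Psi$, assumed in [7, Theorem 5.2], was not needed. This agrees with [6], where outer regularity is derived from gph-regularity.

## 6 Conclusion

Under $\mathcal H1$–$\mathcal H5$, the second-order behavior of the lower-level solution follows from Lipschitz stability and Taylor's formula. The error bound (4) gives the existence of parabolic derivatives, their gph-regularity, and the quadratic programs that compute them. The optimality conditions then reduce to calculations on finitely many smooth pieces. The argument relies on the KKT structure, so it does not replace the result of [6] for arbitrary piecewise $C^2$ maps.
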